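\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{Unadjusted Langevin sampler for the sticky CIR process:\\ a short proof of the sharp bias rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Shardlow's first-order expansion for the stationary bias of the unadjusted Langevin algorithm (ULA) for the sticky Cox--Ingersoll--Ross (CIR) process. The expansion has an explicit leading term of order $h\abs{\log h}$ and an $O(h)$ remainder in total variation. We show that the stationary density of the algorithm satisfies an exact first-order equation, which balances the mass crossing each level. Gronwall's inequality bounds the density uniformly in the step size, and one Taylor expansion then gives the bias. The proof uses no ergodicity estimate, no preliminary convergence rate and no special functions. It also removes the moment and contraction hypotheses of the original theorem, and applies to observables of quadratic growth and to every potential whose derivative is Lipschitz and bounded below.
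\end{abstract}

\section{Introduction}

We analyse the bias of a sampler for the sticky CIR process with potential. Given $\lambda,\beta,\mu>0$, $\delta\in(1,2)$ and $G\colon[0,\infty)\to\mathbb R$, this is the diffusion on $[0,\infty)$ that obeys
\begin{equation}\label{eq:sde}
  du_t=\Bigl[\frac{\delta-1}{\beta u_t}-\lambda u_t-G'(u_t)\Bigr]dt+\sqrt{\frac2\beta}\,dW_t
\end{equation}
while it is positive, and sticks at the origin with stickiness parameter $\mu$. The target of the sampler is its invariant measure $\pi=Z^{-1}e^{-\beta H}n$, where $Z$ is the normalising constant and
\begin{equation}\label{eq:target}
  H(x)\coloneqq\tfrac12\lambda x^2+G(x),\qquad
  n(dx)\coloneqq\mu^{-1}\delta_0(dx)+\beta x^{\delta-1}\,dx .
\end{equation}
The unadjusted Langevin algorithm (ULA) of \citet{Shardlow} takes an Euler step of size $h$ for $\dot x=-G'(x)$, clamped at the boundary, and then runs the process with $G=0$ for an exponential time of mean $h$. Theorem~6.9 of that paper states that its stationary distribution $\pi_h$ satisfies
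\begin{equation}\label{eq:tv-law}
  \pi_h=\pi+K_\star\,h\abs{\log h}\,(\delta_0-\pi)+O(h)
\end{equation}
in total variation, where
\begin{equation}\label{eq:constants}
  K_\star\coloneqq\kappa\,\pi(\{0\}),\qquad \kappa\coloneqq\tfrac12(\delta-1)\,\beta\,G'(0)^2 .
\end{equation}
Our purpose is to prove \eqref{eq:tv-law} by elementary means.

\subsection{Motivation}

The atom of $\pi$ produces samples that are exactly zero, which makes the process a candidate for sparse Bayesian inference in the Hadamard--Langevin framework of \citet{Cheltsov}. The expansion \eqref{eq:tv-law} measures how much the ULA exaggerates this sparsity. For smooth non-degenerate diffusions, the stationary bias of the Euler scheme is $O(h)$ \citep{TalayTubaro,MST}, so the logarithm is an effect of the boundary. First-order weak convergence has been proved for other sticky schemes by \citet{Sharma}, \citet{JiangHC} and \citet{NguyenThiffeault}. Those results concern a finite time horizon and require regularity up to the boundary, and they do not give \eqref{eq:tv-law}.

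To our knowledge, the only earlier proof of \eqref{eq:tv-law} is that of \citet{Shardlow}. It expresses the bias as the $\pi_h$-average of a function that is singular at the origin (Lemma~A.8 there), and most of the work goes into replacing $\pi_h$ by $\pi$ in this average. That step uses a one-step consistency bound, which rests on a cancellation between integrals of Kummer functions (Lemma~6.4). It also uses geometric ergodicity uniformly in $h$ (Assumption~6.5), which is verified through weak convergence of the scheme, Gaussian density bounds and Harris' theorem (Proposition~A.4). A discrete Poisson equation then gives the rate $h^{\delta-1}$ (Proposition~6.7) and a localised version of it (Lemma~A.9). A dyadic summation improves the rate to $h^{\delta/2}$, and a second pass gives \eqref{eq:tv-law}.

We avoid all of these steps by working with the density $q=d\pi_h/dn$. In stationarity, the diffusion step must return across each level the net mass that the Euler step carried over it. Because the diffusion runs for an exponential time, this balance is an exact first-order equation for $q$. Only mass arriving from a distance at most $O(h)$ below a level can make $q$ increase there, so Gronwall's inequality bounds $q$ uniformly in $h$. The equation then bounds $q'$, and no further regularity is needed to expand it.

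Three ideas are borrowed. That the resolvent can be eliminated exactly from the stationarity relation is due to \citet[Lemma~A.8]{Shardlow}, who does this on test functions; our Lemma~\ref{lem:balance} is the counterpart for densities. Deriving an equation for a stationary density by equating up- and downcrossings is the level-crossing method of \citet{BrillPosner}. Our last integration is a form of the Poisson-equation (Stein) argument used by \citet{MST} and \citet{Shardlow}. The new ingredient is the direct density bound of Lemma~\ref{lem:bounds}, which takes the place of the consistency and stability analysis.

\subsection{Outline of the paper}

Section~\ref{sec:background} recalls the classical formula for the resolvent of a one-dimensional diffusion, the only fact about diffusions that we use. Section~\ref{sec:ula} defines the sampler, derives the equation for $q$ and the bounds on it, and proves the expansion (Theorem~\ref{thm:main}). Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:existence} shows that $\pi_h$ exists and is unique. This is among the hypotheses of the original theorem, so the appendix is needed only to make our statement unconditional.

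\section{Background}\label{sec:background}

\subsection{Scale function, speed measure, and resolvent}

The sticky CIR process with $G=0$ is the conservative regular diffusion on $[0,\infty)$ with scale density and speed measure
\[
  s'(x)=x^{1-\delta}e^{\lambda\beta x^2/2},\qquad m(dx)=e^{-\lambda\beta x^2/2}\,n(dx).
\]
Thus $m(\{0\})=1/\mu$, and $m$ has Lebesgue density $m'=\beta/s'$ on $(0,\infty)$. As $\delta<2$, the function $s'$ is integrable at $0$. Write $Df\coloneqq f'/s'$ for the scale derivative.

Let $R_h(z,\cdot)$ be the law of this process, started from $z\ge0$, at an independent exponential time of mean $h$. The Green's function formula \citep[Part~I, Chapter~II, nos.~10--11]{BorodinSalminen} states that
\begin{equation}\label{eq:green}
  R_h(z,dy)=r(z,y)\,m(dy),\qquad r(z,y)=\frac{f_0(z\wedge y)\,f_\infty(z\vee y)}{h\,\mathcal W}.
\end{equation}
Here the fundamental solutions $f_0,f_\infty$ are positive and continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. Their scale derivatives extend continuously to $0$, and
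\begin{equation}\label{eq:fundamental}
  h\,(Df)'=f\,m'\quad(f=f_0,f_\infty),\qquad
  h\,Df_0(0)=\frac{f_0(0)}{\mu},\qquad
  f_\infty Df_0-f_0Df_\infty\equiv\mathcal W>0 .
\end{equation}
The middle relation is the sticky boundary condition. We do not need the explicit form of $f_0$ or $f_\infty$.

\subsection{Flux across a level}

The slope of $r(z,\cdot)$ at $y$ records the net mass that $R_h$ moves into $[0,y]$.

\begin{lemma}[flux of the resolvent]\label{lem:flux}
For $z\ge0$ and $y>0$ with $y\ne z$,
\begin{equation}\label{eq:flux}
  \frac{h\,\partial_y r(z,y)}{s'(y)}=R_h(z,[0,y])-\ind{z\le y}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:fundamental}, $\int_{[0,y]}f_0\,dm=h\,Df_0(y)$ for all $y\ge0$. For $y<z$, this gives $\mathcal W R_h(z,[0,y])=f_\infty(z)\,Df_0(y)$. For $y>z$, it gives
\[
  \mathcal W R_h(z,[0,y])=f_\infty(z)\,Df_0(z)+f_0(z)\bigl[Df_\infty(y)-Df_\infty(z)\bigr]
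  =\mathcal W+f_0(z)\,Df_\infty(y).
\]
In both cases, \eqref{eq:flux} follows on differentiating \eqref{eq:green}.
\end{proof}

\section{Unadjusted Langevin sampler}\label{sec:ula}

\paragraph{The ULA kernel}
The transition kernel of the sampler is
\[
  K_h(x,\cdot)\coloneqq R_h(\phi_h(x),\cdot),
\]
where $\phi_h$ is a clamped Euler map. The following assumption is in force from now on. It covers the setting of the original theorem (Remark~\ref{rem:scope}).

\begin{assumption}[potential and clamp]\label{ass:main}
There is a constant $L\ge1$ such that $0<h\le1/(3L)$ and the following hold.
\begin{enumerate}
\item[(i)] $G\in C^1([0,\infty))$, and $G'$ is $L$-Lipschitz with $G'(0)\le L$ and $G'\ge-L$.
\item[(ii)] $\phi_h\colon[0,\infty)\to[0,\infty)$ is Borel, with $\phi_h(0)=0$, $\phi_h(x)\le x+Lh$ for all $x$, and $\phi_h(x)=x-hG'(x)$ for $x\ge Lh$.
\end{enumerate}
\end{assumption}

In particular, for all $x\ge0$,
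\begin{equation}\label{eq:displacement}
  -L\le G'(x)\le L(1+x),\qquad -Lh\le x-\phi_h(x)\le Lh(1+x).
\end{equation}
We normalise $G(0)=0$, which changes neither $\pi$ nor $K_h$. All constants $C$, and all constants implied by $O(\cdot)$, depend on $\lambda,\beta,\delta,\mu$ and $L$ alone.

\paragraph{Stationary density}
Let $\pi_h$ be a probability measure with $\pi_hK_h=\pi_h$. There is exactly one (Proposition~\ref{prop:existence}), but the arguments below use only its stationarity.

\begin{lemma}[balance equation]\label{lem:balance}
We have $\pi_h=q\,n$ for a function $q\ge0$ that is locally absolutely continuous on $[0,\infty)$. It satisfies $q(0)=\mu\,\pi_h(\{0\})$ and, for a.e.\ $y>0$,
\begin{equation}\label{eq:balance}
  q'(y)+\lambda\beta y\,q(y)=\frac\beta h\int_0^\infty\bigl(\ind{x\le y}-\ind{\phi_h(x)\le y}\bigr)\Bigl(\frac xy\Bigr)^{\delta-1}q(x)\,dx .
\end{equation}
\end{lemma}

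\begin{proof}
Stationarity gives $\pi_h=w\,m$ with $w(y)\coloneqq\int r(\phi_h(x),y)\,\pi_h(dx)$. In particular, $w(0)=\mu\,\pi_h(\{0\})$. Multiply \eqref{eq:flux} by $s'/h$ and integrate from $0$ to $y$. Setting $z=\phi_h(x)$ and averaging over $\pi_h(dx)$, we obtain
\[
  w(y)=w(0)+\frac1h\int_0^y s'(t)\int\bigl(\ind{x\le t}-\ind{\phi_h(x)\le t}\bigr)\,\pi_h(dx)\,dt .
\]
Here we used $\pi_hK_h([0,t])=\pi_h([0,t])$, and Fubini's theorem applies because the right-hand side of \eqref{eq:flux} is bounded and $s'$ is integrable on $(0,y)$. The atom contributes nothing to the inner integral, since $\phi_h(0)=0$. Now put $q(y)\coloneqq e^{-\lambda\beta y^2/2}w(y)$ and differentiate.
\end{proof}

\begin{lemma}[density bounds]\label{lem:bounds}
For all $y\ge0$ and for a.e.\ $y>0$, respectively,
\begin{equation}\label{eq:bounds}
  q(y)\le Ce^{-3y},\qquad \abs{q'(y)}\le C\,(1+h/y)^{\delta-1}e^{-2y}.
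\end{equation}
Consequently, $\int_0^y\abs{q'(t)}\,dt\le Cy$ for $y\ge h$.
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:balance} can be positive only if $x\le y<\phi_h(x)$. For such $x$, we have $y-Lh<x\le y$ and $(x/y)^{\delta-1}\le1$. Put $g(y)\coloneqq e^{3y}q(y)$ and $\bar g(y)\coloneqq\max_{[0,y]}g$. Since $3Lh\le1$,
\[
  g'(y)\le(3-\lambda\beta y)\,g(y)+e\beta L\,\bar g(y)\qquad\text{a.e.}
\]
The running maximum $\bar g$ is locally absolutely continuous, with $\bar g'=0$ on the open set $\{g<\bar g\}$ and $\bar g'=g'$ a.e.\ on $\{g=\bar g\}$. Hence $\bar g'\le(A-\lambda\beta y)^+\,\bar g$ a.e., where $A\coloneqq3+e\beta L$. As $\bar g(0)=q(0)\le\mu$, Gronwall's inequality gives $\bar g\le\mu\exp\bigl(A^2/(2\lambda\beta)\bigr)$. This is the first bound.

The integrand can be negative only if $\phi_h(x)\le y<x$. For such $x$, \eqref{eq:displacement} gives $x-y\le Lh(1+x)$, so $x-y\le2Lh(1+y)$. The integrand therefore vanishes outside an interval of length at most $3Lh(1+y)$, on which $x/y\le C(1+h/y)$ and $q(x)\le Ce^{-3y}$. Thus \eqref{eq:balance} gives $\abs{q'(y)}\le C(1+y)(1+h/y)^{\delta-1}e^{-3y}$, which implies the second bound. Finally, for $y\ge h$, we have $\int_0^y(1+h/t)^{\delta-1}dt\le\int_0^y(2y/t)^{\delta-1}dt\le Cy$, because $\delta<2$.
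\end{proof}

\subsection{Sharp bias rate}

For a measurable function $\eta$ on $[0,\infty)$, write $\abs\eta_V\coloneqq\sup_{x\ge0}\abs{\eta(x)}/(1+x^2)$. Note that $\abs\eta_V\le\norm\eta_\infty$.

\begin{theorem}[first-order expansion of the bias]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $K_\star$ be given by \eqref{eq:constants}. For every measurable $\eta$ with $\abs\eta_V<\infty$,
\begin{equation}\label{eq:main}
  \Bigl\lvert\pi_h(\eta)-\pi(\eta)-K_\star\bigl(\eta(0)-\pi(\eta)\bigr)\,h\abs{\log h}\Bigr\rvert\le C\,h\,\abs\eta_V .
\end{equation}
In particular, \eqref{eq:tv-law} holds in total variation.
\end{theorem}

\begin{proof}
Define the residual
\[
  E\coloneqq q'+\beta H'q=e^{-\beta H}\bigl(e^{\beta H}q\bigr)',
\]
which would vanish if $\pi_h$ were equal to $\pi$. We expand $E$ and then integrate it.

\emph{Step 1: expansion of the residual.} On the boundary layer, Lemma~\ref{lem:bounds} gives
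\begin{equation}\label{eq:layer}
  \int_0^{2Lh}\abs{E(y)}\,dy\le Ch .
\end{equation}
Let $y\ge2Lh$. Then $\phi_h\le y$ on $[0,Lh]$, while on $[Lh,\infty)$ the map $\phi_h$ is continuous and increases with slope at least $2/3$. Hence $\{\phi_h\le y\}=[0,y+\Delta]$, where $\Delta=hG'(y+\Delta)$. By \eqref{eq:displacement} and the Lipschitz bound on $G'$,
\begin{equation}\label{eq:Delta}
  -Lh\le\Delta\le2Lh(1+y),\qquad \Delta=hG'(y)+O\bigl(h^2(1+y)\bigr).
\end{equation}
For a.e.\ such $y$, the balance equation \eqref{eq:balance} becomes
\[
  E(y)=\beta G'(y)\,q(y)-\frac\beta h\int_0^\Delta\Bigl(1+\frac ty\Bigr)^{\delta-1}q(y+t)\,dt .
\]
For $t$ between $0$ and $\Delta$, we have $-\frac12\le t/y\le2$ and $y+t\ge\max(h,y-1)$. So Taylor's theorem and \eqref{eq:bounds} give
\[
  \Bigl(1+\frac ty\Bigr)^{\delta-1}=1+(\delta-1)\frac ty+O\Bigl(\frac{t^2}{y^2}\Bigr),\qquad
  q(y+t)=q(y)+O\bigl(\abs t\,e^{-2y}\bigr).
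\]
Integrating in $t$,
\[
  E(y)=\beta q(y)\Bigl[G'(y)-\frac\Delta h-\frac{(\delta-1)\Delta^2}{2hy}\Bigr]
  +O\Bigl(\Bigl(\frac{\Delta^2}{h}+\frac{\abs\Delta^3}{hy^2}\Bigr)e^{-2y}\Bigr).
\]
Substitute \eqref{eq:Delta}, use $h/y\le1$, and absorb the powers of $1+y$ into the exponentials. For a.e.\ $y\ge2Lh$, we find
\begin{equation}\label{eq:residual}
  E(y)=-\tfrac12(\delta-1)\beta\,G'(y)^2\,q(y)\,\frac hy+O\Bigl(\Bigl(h+\frac{h^2}{y^2}\Bigr)e^{-y}\Bigr).
\end{equation}

\emph{Step 2: the bias in terms of the residual.} We may assume $\abs\eta_V\le1$. Put $\hat\eta\coloneqq\eta-\pi(\eta)$, so that $\abs{\hat\eta}_V\le C$ and $\int\hat\eta\,e^{-\beta H}dn=0$. Define
\[
  F(y)\coloneqq e^{\beta H(y)}\int_{(y,\infty)}\hat\eta\,e^{-\beta H}\,dn=-e^{\beta H(y)}\int_{[0,y]}\hat\eta\,e^{-\beta H}\,dn .
\]
In the first expression, use $H(y+t)-H(y)\ge\frac12\lambda t^2-Lt$ for $t\ge0$. In the second, separate the atom and use $n((0,y])=\beta y^\delta/\delta$. This gives
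\begin{equation}\label{eq:F}
  \abs{F(y)}\le C(1+y)^3\quad(y\ge0),\qquad F(y)=-\frac{\hat\eta(0)}\mu+O(y)\quad(0\le y\le1).
\end{equation}
Since $e^{\beta H(x)}q(x)=q(0)+\int_0^xe^{\beta H}E\,dy$, and the constant $q(0)$ integrates to zero against $\hat\eta\,e^{-\beta H}n$, we have
\begin{equation}\label{eq:bias}
  \pi_h(\eta)-\pi(\eta)=\int\hat\eta\,q\,dn=\int_0^\infty E(y)\,F(y)\,dy .
\end{equation}
Fubini's theorem applies because the first bound in \eqref{eq:F} also holds with $\abs{\hat\eta}$ in the integral over $(y,\infty)$, and $(1+y)^3E(y)$ is integrable by \eqref{eq:bounds}.

\emph{Step 3: the logarithm.} By \eqref{eq:layer} and \eqref{eq:F}, the interval $(0,2Lh)$ contributes $O(h)$ to \eqref{eq:bias}. So does the remainder in \eqref{eq:residual} on $[2Lh,\infty)$, and so does the leading term in \eqref{eq:residual} on $[1,\infty)$. On $[2Lh,1]$, Lemmas~\ref{lem:balance} and~\ref{lem:bounds} give $q(y)=\mu\,\pi_h(\{0\})+O(y)$, and therefore
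\[
  G'(y)^2\,q(y)\,F(y)=-G'(0)^2\,\pi_h(\{0\})\,\hat\eta(0)+O(y).
\]
As $\int_{2Lh}^1dy/y=\abs{\log h}+O(1)$, we conclude that
\begin{equation}\label{eq:almost}
  \pi_h(\eta)-\pi(\eta)=\kappa\,\pi_h(\{0\})\,\hat\eta(0)\,h\abs{\log h}+O(h).
\end{equation}
The choice $\eta=\ind0$ shows that $\pi_h(\{0\})=\pi(\{0\})+O(h\abs{\log h})$. Replacing $\pi_h(\{0\})$ by $\pi(\{0\})$ in \eqref{eq:almost} thus costs $O(h^2\abs{\log h}^2)=O(h)$, and \eqref{eq:main} follows.
\end{proof}

\begin{remark}[scope]\label{rem:scope}
\citet[Theorem~6.9]{Shardlow} takes $\eta$ bounded and $G'\in C^2_{\mathrm b}([0,\infty))$, and assumes moment and contraction bounds for the chain. The clamp there is $\phi_h(x)=\chi_h(x)(x-hG'(x))$, for a cutoff $0\le\chi_h\le1$ that vanishes at $0$ and equals $1$ on $[h\norm{G'}_\infty,\infty)$. (The kernel is defined only for $\phi_h\ge0$, so we take the positive part wherever this formula is negative.) Assumption~\ref{ass:main} then holds for all $h\le1/(3L)$ with $L=\max(1,\norm{G'}_\infty,\norm{G''}_\infty)$. Hence Theorem~\ref{thm:main} contains the original result.

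After doubling $L$, any potential satisfying (i) also admits the hard clamp, defined by $\phi_h(0)=0$ and $\phi_h(x)=(x-hG'(x))^+$ for $x>0$. Moreover, the numerical test of \eqref{eq:tv-law} in \citet[Section~7]{Shardlow} uses $G(x)=(x-1)^2/2$ and observables that include $x$, $x^2$ and $(1+x)^2$. These violate the boundedness hypotheses of the original theorem, but they are covered by Theorem~\ref{thm:main}.
\end{remark}

The same computation describes the error pointwise near the boundary.

\begin{corollary}[boundary profile]\label{cor:profile}
The continuous version $v$ of $d\pi_h/d\pi$ satisfies, uniformly for $0\le y\le1$,
\[
  v(y)=1+\kappa\,h\log\frac1{y+h}-K_\star\,h\abs{\log h}+O(h).
\]
\end{corollary}

\begin{proof}
We have $v=Ze^{\beta H}q$ and $v'=Ze^{\beta H}E$, with $Z\le C$. By \eqref{eq:layer}, $v=v(0)+O(h)$ on $[0,2Lh]$. On $[2Lh,1]$, Lemma~\ref{lem:bounds} gives $v(y)=v(0)+O(y)$, so \eqref{eq:residual} becomes $v'(y)=-\kappa\,v(0)\,h/y+O(h+h^2/y^2)$. Therefore
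\[
  v(y)=v(0)\bigl[1-\kappa\,h\log(1+y/h)\bigr]+O(h),\qquad 0\le y\le1 .
\]
Take $\eta=\ind0$ in \eqref{eq:main} and divide by $\pi(\{0\})=1/(\mu Z)$ to get $v(0)=1+(\kappa-K_\star)\,h\abs{\log h}+O(h)$. Multiplying out gives the result.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The sharp bias rate follows from stationarity alone, through the balance equation \eqref{eq:balance}. This equation also explains the constant. The continuous drift carries mass across a level $y$ in proportion to the density at $y$, whereas the Euler step uses the average density over a window of signed length about $hG'(y)$. Near the origin the density is roughly proportional to $y^{\delta-1}$, so the two fluxes differ by the relative amount $\frac12(\delta-1)hG'(0)/y$. Multiplying by $\beta G'(0)$ and integrating from $y\asymp h$ to $y\asymp1$ gives $\kappa h\abs{\log h}$, the relative excess weight of the atom over the bulk.

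The argument depends on one-dimensional structure. In higher dimensions, stationarity only forces the net flux to be divergence free, so the multivariate Hadamard--Langevin sampler would need a different bound on the density.

\appendix
\section{Existence and uniqueness of the stationary distribution}\label{app:existence}

\begin{proposition}[stationary distribution]\label{prop:existence}
Under Assumption~\ref{ass:main}, $K_h$ has exactly one stationary probability measure.
\end{proposition}

\begin{proof}
\emph{Moment bound.} Multiply \eqref{eq:flux} by $2y$ and integrate over $(0,N)$, where $N>z$. Since $1/s'=m'/\beta$ and $(y\,m')'=(\delta-\lambda\beta y^2)\,m'$, integration by parts gives
\[
  z^2-\int(y\wedge N)^2\,R_h(z,dy)=\frac{2h}\beta\int_0^Ny\,m'(y)\,\partial_yr(z,y)\,dy
  \ge-\frac{2\delta h}\beta+2\lambda h\int_{[0,N]}y^2\,R_h(z,dy),
\]
where we dropped the non-negative boundary term at $N$. Letting $N\to\infty$,
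\begin{equation}\label{eq:moment}
  (1+2\lambda h)\int y^2\,R_h(z,dy)\le z^2+2\delta h/\beta .
\end{equation}

\emph{Existence.} Let $Q(z,\cdot)$ be the image of $R_h(z,\cdot)$ under $\phi_h$, so that $Q$ performs the two substeps in the opposite order. By \eqref{eq:green} and Scheff\'e's lemma, $z\mapsto R_h(z,\cdot)$ is continuous in total variation. Hence $Q$ is Feller, in the sense that it preserves bounded continuous functions. From $\phi_h(y)^2\le(y+Lh)^2\le(1+\lambda h)y^2+Ch$ and \eqref{eq:moment},
\[
  \int y^2\,Q(z,dy)\le\frac{1+\lambda h}{1+2\lambda h}\,z^2+Ch .
\]
The laws $Q^k(0,\cdot)$, $k\ge1$, therefore have bounded second moments and are tight. By the Krylov--Bogoliubov theorem, a Feller kernel whose iterates from some point are tight has an invariant probability measure \citep[see][Section~12.1]{MeynTweedie}. If $\nu$ is such a measure for $Q$, then $\nu R_hK_h=\nu QR_h=\nu R_h$, so $\nu R_h$ is stationary for $K_h$.

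\emph{Uniqueness.} Suppose that $\sigma\ne0$ is the difference of two stationary probability measures. Its Jordan parts $\sigma^\pm$ are both non-zero. From $\sigma=\sigma K_h$ we get $\sigma^\pm\le\sigma^\pm K_h$, and equality holds because the total masses agree. Since $K_h(x,\{0\})>0$ for every $x$ by \eqref{eq:green}, both $\sigma^+$ and $\sigma^-$ charge $\{0\}$. This contradicts their mutual singularity.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Borodin and Salminen(2002)]{BorodinSalminen}
Borodin, A.~N. and Salminen, P. (2002).
\emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser, Basel.

\bibitem[Brill and Posner(1977)]{BrillPosner}
Brill, P.~H. and Posner, M.~J.~M. (1977).
Level crossings in point processes applied to queues: single-server case.
\emph{Oper. Res.} \textbf{25} 662--674.

\bibitem[Cheltsov et~al.(2024)]{Cheltsov}
Cheltsov, I., Cornalba, F., Poon, C. and Shardlow, T. (2024).
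Hadamard Langevin dynamics for sampling the $\ell_1$-prior. arXiv:2411.11403.

\bibitem[Jiang and Holmes-Cerfon(2026)]{JiangHC}
Jiang, C. and Holmes-Cerfon, M. (2026).
A modified Euler--Maruyama method to simulate a one-dimensional sticky diffusion. arXiv:2606.27259.

\bibitem[Mattingly et~al.(2010)]{MST}
Mattingly, J.~C., Stuart, A.~M. and Tretyakov, M.~V. (2010).
Convergence of numerical time-averaging and stationary measures via Poisson equations.
\emph{SIAM J. Numer. Anal.} \textbf{48} 552--577.

\bibitem[Meyn and Tweedie(1993)]{MeynTweedie}
Meyn, S.~P. and Tweedie, R.~L. (1993).
\emph{Markov Chains and Stochastic Stability}. Springer, London.

\bibitem[Nguyen and Thiffeault(2026)]{NguyenThiffeault}
Nguyen, H. and Thiffeault, J.-L. (2026).
A sticky step: an Euler--Maruyama-type method for sticky Brownian motion. arXiv:2612.28963.

\bibitem[Shardlow(2026)]{Shardlow}
Shardlow, T. (2026).
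Sticky CIR process with potential: invariant measure and exact sampling. arXiv:2605.13648.

\bibitem[Sharma(2025)]{Sharma}
Sharma, A. (2025).
Weak approximation of stochastic differential equations with sticky boundary conditions. arXiv:2508.06487.

\bibitem[Talay and Tubaro(1990)]{TalayTubaro}
Talay, D. and Tubaro, L. (1990).
Expansion of the global error for numerical schemes solving stochastic differential equations.
\emph{Stochastic Anal. Appl.} \textbf{8} 483--509.

\end{thebibliography}
\end{document}
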